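# Updating a Load Redistribution Plan with Fewer Messages than Processors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Work can always be balanced among $N$ processors with at most $N-1$ messages. We ask how much such a plan must change when one unit of work moves from one processor to another. Total supply is assumed to equal total capacity, and change is the sum of the absolute changes in the message sizes. For a deterministic online planner that never uses more than $N-1$ messages, the best worst-case change per move is $\Theta(\log N)$. The upper bound is independent of the amount of work and is attained in polynomial time per move.

If a plan need only be prepared for one unknown move, the answer falls to $\Theta(\log\log N)$. This follows from a fact about transportation polytopes with $N$ sites: each has a vertex whose support consists of trees of diameter $O(\log\log N)$, and this order is best possible.

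**Key Words:** Parallel Processors, Load Balancing, Transportation Problem, Online Algorithms, Recourse

**Category:** C.1.2, F.2.2, G.2.2

## 1 Introduction

The *message minimizing load redistribution problem* (MMLRP) of Haglin and Ford [8] asks for a plan that carries work from overloaded to underloaded processors in few messages. Their application is a weather model in which the work lies in the sunlit part of the grid. The instance therefore drifts as the earth turns, although their algorithms solve each instance afresh.

It is natural to ask whether the plan can drift slowly too. With unlimited messages this is easy, since each displaced unit can be sent by itself. Suppose instead that we insist on at most $N-1$ messages, as the greedy algorithm of [8] guarantees. The messages then typically form a spanning tree, and a displaced unit alters every message on a path of that tree. When a message shrinks to nothing, we may choose its replacement. Large messages, however, cannot be rearranged cheaply.

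We determine the order of the change that this forces, when supply and capacity are equal. The algorithms of [8] can change the plan by an unbounded amount after one unit moves, and the greedy algorithm with a fixed order of processors can change it by $N-1$. We give a planner that never changes it by more than $8\log_{3/2}N$. We also show that every deterministic online planner with at most $N-1$ messages can be forced to make a change of at least $2\log_{12}N$.

No single instance explains this lower bound. Every instance has a plan from which any one move can be absorbed with a change of $O(\log\log N)$, and this is tight.

[Section 2] sets out the model and reviews earlier work. The logarithmic bounds are proved in [Section 3], and the bounds for one move in [Section 4]. [Section 5] returns to the weather model, and [Section 6] lists what remains open.

## 2 Definitions

Let $V$ be a set of $N\ge4$ *sites*. An *instance* is a vector $a\in\mathbb Z^V$ with $a(V)=0$, where $a(U)=\sum_{v\in U}a(v)$. A site is a *source* if $a(v)>0$ and a *destination* if $a(v)<0$.

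A *plan* is a non-negative integer matrix $X=(x_{u,v})$ in which each source $u$ sends a total of $a(u)$, each destination $v$ receives a total of $-a(v)$, and nothing else is sent or received. A positive entry is a *message*, and its value is its *flow*. The messages are the edges of the *support* graph on $V$. A plan is *lean* if it has at most $N-1$ messages, and *basic* if its support is a forest. Our algorithms produce basic plans, while our lower bounds hold for all lean plans.

The *move* $(u,v)$ adds one to $a(u)$ and subtracts one from $a(v)$. Sites may change roles as a result. The *distance* between two plans is

$$\|X-X'\|=\sum_{u,v}|x_{u,v}-x'_{u,v}|.$$

A *planner* starts with the zero instance and the empty plan. After each move it outputs a lean plan for the current instance, as a function of the moves so far. Its *recourse* is the supremum, over all sequences of moves, of the distance between consecutive plans.

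The *one-move recourse* of a plan $X$ is the least $K$ such that, after any single move, the new instance has a lean plan within distance $K$ of $X$.

### 2.1 Related Problems

Minimizing the number of messages is also known as the minimum common integer partition problem for two multisets, and as pure fixed charge transportation with uniform costs. Approximation ratios of $6/5$ and $6/5+\varepsilon$ are given under these names in [10] and [4]. Those results concern one fixed instance.

Recourse has been studied for online matchings, schedules and flows [2, 7], where the difficulty comes from restrictions on the available edges or their capacities. Here every edge is available, and only the number in use is limited. The closest model known to us is worker-task assignment, for which Berger et al. [1] obtain polylogarithmic switching cost without memory. Their sources have unit supply, so sparsity is automatic, and with memory the cost would be constant.

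The basic plans are the vertices of the transportation polytope (see [5]). The diameter of the graph of that polytope is well understood [3]. [Section 4] concerns a different quantity, the diameter of the support of one vertex. We know of no earlier sublinear bound for the worst-case recourse defined above, and of no earlier determination of the smallest support diameter.

### 2.2 Observations

Deleting an edge from a tree leaves two *sides*.

**Proposition 1.** *If the support of a plan is a spanning tree $T$, the flow on an edge is $a(U)$, where $U$ is the side containing its source. If the plans before and after a move $(u,v)$ both have support $T$, their distance is the length of the $u$–$v$ path in $T$.*

The edge is the only route out of $U$. The move changes $a(U)$, by one, exactly when the edge separates $u$ from $v$. □

The obvious planners do badly.

**Proposition 2.** *A planner that always minimizes the number of messages has infinite recourse. So does one that runs Algorithm 1, 2 or 3 of [8] after each move. The north-west corner rule, which always joins the first remaining source to the first remaining destination, has recourse at least $N-1$.*

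Take supplies $t+1,t$ and capacities $t+1,t$. One move makes the supplies $t,t+1$. Each instance has a unique plan with two messages, which all three algorithms find, and these plans are at distance $4t+2$.

For the last claim, put flow 2 on each edge of a spanning path $s_1,d_1,s_2,d_2,\dots$, with sources and destinations listed in order. The rule uses this path both before and after a move between its ends. □

Both of our lower bounds start from the following instance. For $1\le n\le m$, $n+m=N$ and an integer $c\ge1$, let $J(n,m,c)$ have $n$ sources of value $c(Nm+1)$, $m-1$ destinations of value $-c(Nn-1)$, and one special destination of value $-c(Nn+N-1)$.

**Proposition 3.** *The support of every lean plan for $J(n,m,c)$ is a spanning tree. Its flows are at least $c$, and it contains $n$ vertex-disjoint edges.*

A non-empty set $U$ that omits the special site has $a(U)/c\equiv|U|\not\equiv0\pmod N$. Hence the support is connected, and so is a tree. Its flows are multiples of $c$ by Proposition 1. Any $k$ sources supply more than $ckNn$, which is more than any $k-1$ destinations can take. Hall's theorem gives the disjoint edges. □

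## 3 Theoretical Results

### 3.1 Lower Bound

**Theorem 4.** *Every planner has recourse at least $2\log_{12}N$.*

Fix a planner with finite recourse $K$, and a partition $V=S\cup D$ with $|S|=n=\lfloor N/2\rfloor$. Call a spanning tree *reachable* if some sequence of moves leads to a plan with that support, with sources $S$ and destinations $D$, and with every flow greater than $K$.

We first show that the planner can be made to give up any internal edge.

**Lemma 5. (Exchange)** *Let $T$ be reachable, and let $sd$ be an edge of $T$ with $s\in S$ and neither end a leaf. Then there is a reachable tree $T-sd+s'd'$, where $d'$ is a destination on the side of $s$ and $s'$ is a source on the side of $d$.*

*Proof.* While all flows exceed $K$, the next plan retains every edge of $T$. Being lean, it has support $T$. A move between the ends of an edge therefore changes only the flow on that edge.

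Let $f$ be the flow on $sd$, and let $q=f+K+1$. Raise every other flow above $(q+1)K$, and then make the move $(d,s)$ a total of $q$ times. All flows of $T-sd$ stay above $K$, so every site keeps its role. The side $U$ of $s$ now has $a(U)=-(K+1)$. There is room for only one message outside $T-sd$, and it must carry $K+1$ units into $U$. □

The planner chooses the replacement edge. The next lemma shows that no way of choosing avoids long paths. Its proof uses an alternating search like that of the Hungarian method [9].

**Lemma 6. (Growth)** *Let $L$ be odd. If a reachable tree contains $M\ge2$ vertex-disjoint paths of length $L$, then some reachable tree contains at least $M/12$ vertex-disjoint paths of length $L+2$.*

*Proof.* A *piece of weight $j$* is a subtree in which $j$ vertex-disjoint paths of length $L$ are marked. A *star of degree $j$*, for $j\ge4$, consists of a *center* vertex and $j$ disjoint pieces of weight one, called *arms*. Each arm avoids the center and is joined to it by an edge.

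An *arrangement* is a reachable tree together with vertex-disjoint *parts* of the following kinds.

| Part | weight 1 | weight 2 | weight 3 | weight 4 | star of degree $j$ |
|---|---|---|---|---|---|
| Value | 1 | 6 | 8 | 10 | $8+j$ |

An arrangement is *best* if it maximizes the total value and, subject to that, the number of covered vertices. Its value is then at least $M$.

**Claim.** *In a best arrangement, every outside neighbor of a part of weight one is a center.*

Let $P$ be such a part, and suppose that an outside neighbor $y$ is not a center. In each case we obtain a better arrangement.

- If $y$ is uncovered, add it to $P$.
- If $y$ lies in a part of weight 1, 2 or 3, unite that part with $P$. The value rises, since $6>2$, $8>7$ and $10>9$.
- If $y$ lies in an arm, unite that arm with $P$ into a part of weight two. A star of degree at least five loses only one unit of value. A star of degree four becomes a piece of weight three, and $6+8>1+12$.
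- If $y$ lies in a part of weight four, its union $Q$ with $P$ has five marked paths and previously had value 11. Put unit weight on one vertex of each marked path, and let $z$ be a weighted centroid of $Q$. No component of $Q-z$ contains more than two whole marked paths, and at least four marked paths avoid $z$. If a component $C$ contains two, then $C$ and $Q-C$ give two pieces of weight two. Otherwise $z$ is the center of a star. Either way the value is at least 12.

This proves the claim.

A part of weight one in a best arrangement is not the whole tree, because $M\ge2$. By the claim it can be made an arm, which changes neither value nor coverage. We may thus fix a best arrangement with no part of weight one. We show that all its stars have degree four.

Suppose that a star with center $v$ has degree at least five. Lemma 5 is symmetric in $S$ and $D$, so we may assume $v\in S$. Keep the parts fixed, and let $T$ range over the reachable trees that contain all their edges. Define $\Gamma(T)$ by starting with the star of $v$ and repeatedly adding any star whose center is a source adjacent to an arm already included. This set is connected in $T$.

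Any arm $A$ in $\Gamma(T)$ can be *released*, as follows. There are distinct centers $v=c_0,\dots,c_k$ such that $A$ is an arm of $c_k$, and each $c_{i+1}$ is adjacent to an arm $A_i$ of $c_i$. Give each $A_i$ to $c_{i+1}$, and make $A$ a separate part. The star of $v$ loses one arm, and all other degrees are unchanged. The result is a best arrangement with the same centers.

By the claim, every outside neighbor of an arm in $\Gamma(T)$ is therefore a center. If that center lies outside $\Gamma(T)$, it is a destination. The centers inside $\Gamma(T)$ are sources. Hence

$$\text{every edge leaving }\Gamma(T)\text{ has its source in }\Gamma(T).\tag{1}$$

Choose $T$ with $\Gamma=\Gamma(T)$ as large as possible and, subject to that, with the fewest edges leaving $\Gamma$. Suppose that $sd$ leaves $\Gamma$ and that $d$ is not a leaf. The site $s$ is not a leaf either, so Lemma 5 gives a reachable tree $T'=T-sd+s'd'$. The deleted edge was not used in building $\Gamma$. Thus $\Gamma(T')\supseteq\Gamma$, and equality holds by the choice of $T$. The source $s'$ is on the side of $d$, and so is outside $\Gamma$. By (1) for $T'$, the new edge does not leave $\Gamma$. Then $T'$ has fewer leaving edges, a contradiction.

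Every vertex outside $\Gamma$ is consequently a leaf. So all centers are sources in $\Gamma$, and no arm has a neighbor outside $\Gamma$. Contract each arm of $T[\Gamma]$ to a point. The resulting tree has a leaf, which cannot be a center. This leaf is an arm $A$ joined to the rest of $T$ only by the edge to its center.

Release $A$. That edge now belongs to no part, and neither of its ends is a leaf of $T$. Apply Lemma 5 to it. We obtain a best arrangement in which $A$ is a part of weight one adjacent to an outside destination. All centers are sources, so this contradicts the claim.

Every part thus has value at most 12, and there are at least $M/12$ parts. Each contains two disjoint paths of length $L$. Join them inside the part, and follow each from the point of attachment to its farther end. Since $L$ is odd, this gives a path of length at least $\frac{L+1}2+1+\frac{L+1}2=L+2$. □

*Proof of Theorem 4.* Lead the planner to $J(n,N-n,K+1)$. By Proposition 3, some reachable tree contains $n$ disjoint paths of length one. Apply Lemma 6 a total of $k=\lceil\log_{12}n\rceil$ times. This is allowed because at least $n/12^{i-1}>1$ paths are present before step $i$.

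We obtain a reachable tree containing a path of length $1+2k$. Make a move between its ends. The support cannot change, so Proposition 1 gives

$$K\ge1+2k\ge\log_{12}(12n^2)\ge2\log_{12}N. \qquad\square$$

### 3.2 Upper Bound

To match Theorem 4, we must keep a tree shallow while changing only the edges that we are forced to change. We use a layered clustering in the spirit of Frederickson's topology trees [6]. Here the clustering also decides which edge is inserted.

#### 3.2.1 Blocks and Hierarchies

A *block* is a tree with a marked vertex, its *leader*, and a *core*. A block with one vertex is *trivial*, and is its own core. In any other block the core consists of two adjacent vertices. Every vertex must be within distance two of the core, and the leader within distance one. In particular, any core vertex may be made the leader. We use three further properties.

- **(B1)** Deleting an edge leaves two blocks, and the old leader may remain the leader of its side.
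- **(B2)** Adding a leaf at the leader or at a core vertex gives a block with the same leader.
- **(B3)** A leaf added at a core vertex may instead become the leader.

The last two are immediate. For (B1), a side containing the whole core keeps it. In any other side, let $c$ be the end of the deleted edge. All vertices of that side are within distance two of $c$, and the old leader, if present, is within distance one. Unless the side is trivial, any edge at $c$ serves as its core.

A *hierarchy* of a tree $T$ is a sequence $V(T)=V_0\supseteq V_1\supseteq\cdots$ that eventually consists of a single *root* and satisfies two conditions. First, each $V_j$ induces a subtree. Second, deleting the edges of $T[V_{j+1}]$ from $T[V_j]$ leaves blocks whose leaders are exactly the vertices of $V_{j+1}$. These are the *level-$j$ blocks*. The hierarchy is *balanced* if

$$|V_j|\le\max\{1,(2/3)^jN\}\quad\text{for all }j.$$

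Put $h=\lfloor\log_{3/2}N\rfloor$. In a balanced hierarchy $|V_h|=1$. Each vertex of a block is within distance four of its leader, so

$$\text{a tree with a balanced hierarchy has diameter at most }8h.\tag{2}$$

A *colored tree* is a spanning tree whose vertices are colored *sender* or *receiver*, with one end of each color on every edge. The core of a non-trivial block contains both colors.

**Lemma 7. (Reconnection)** *Delete an edge from a colored tree with a balanced hierarchy.*

1. *If both sides have at least two vertices, they can be rejoined by an edge whose sender lies on a prescribed side.*
2. *If one side is a single vertex, that vertex can be given the opposite color and reattached.*

*In each case the new edge can be chosen so that the new colored tree has a balanced hierarchy. Both can be found in time polynomial in $N$.*

*Proof.* For a side $Z$ with at least two vertices, put $Z_j=Z\cap V_j$. Its *top level* is the largest $j$ with $|Z_j|\ge2$. By (B1), $Z$ inherits blocks and leaders at every lower level. At the top level it forms a single non-trivial block.

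For the first assertion, name the sides $A$ and $B$ so that their top levels satisfy $\alpha\ge\beta$. Call the color required at the $A$-end of the new edge *white*, and the other color *black*. Make the white core vertex $r$ of $A_\alpha$ its leader, and redefine $A_j=\{r\}$ for $j>\alpha$. This gives a hierarchy of $A$. Let $b$ be the black core vertex of $B_\beta$. Put

$$V'_j=V_j\quad(j\le\beta),\qquad V'_j=A_j\quad(j>\beta).$$

These sets obey the size bounds. The new edge will have both ends in $V_\beta$, so it will not affect blocks below level $\beta$.

*Case 1: $A$ has a trivial level-$\beta$ block $\{x\}$ with $x$ white.* Add the edge $bx$. By (B3), $B_\beta\cup\{x\}$ is a block with leader $x$. The sets $V'_j$ form a balanced hierarchy.

*Case 2: all trivial level-$\beta$ blocks of $A$ are black.* The level-$(\beta+1)$ block of $A$ containing $r$ has a white core vertex $x$. Add the edge $bx$, and call the new tree $T'$. Make $b$ the leader of $B_\beta$ and insert it into $V'_{\beta+1}$. By (B2) we have a hierarchy, in which only $V'_{\beta+1}$ may be too large.

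Repeat the following step for as long as possible. If $\{y\}$ is a trivial level-$\beta$ block and $y$ is a leaf of $T'[V'_{\beta+1}]$, remove $y$ from every $V'_j$ with $j>\beta$.

This step preserves the hierarchy. The vertex $y$ is black, so $y\ne r$. Let $i$ be the last index with $y\in V'_i$. The only edge at $y$ in $T'[V'_{\beta+1}]$ lies in $T'[V'_i]$, since the latter is connected and contains $r$. Thus $y$ is a leaf of its level-$i$ block and is not its leader, so (B1) allows its removal. At levels strictly between $\beta$ and $i$, it forms trivial blocks, which disappear. At level $\beta$ it becomes a leaf attached to a leader, as (B2) allows. No trivial level-$\beta$ block is created.

At the end, let there be $g$ trivial and $q$ non-trivial blocks at level $\beta$. Root $T'[V'_{\beta+1}]$ at $r$. Each trivial block is a black vertex with a child in this tree. The child is white, and so leads a non-trivial block. Hence $g\le q$, and

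$$|V'_{\beta+1}|=g+q\le\tfrac23(g+2q)\le\tfrac23|V_\beta|\le(2/3)^{\beta+1}N.$$

The last inequality uses $|V_\beta|\ge2$. The hierarchy is balanced.

For the second assertion, call the new color of the single vertex $b$ black. Give the other side $A$ a white root $r$ as above. Attach $b$ to a white core vertex of the level-0 block containing $r$. By (B2), we may take $V'_0=V$ and $V'_j=A_j$ for $j\ge1$. □

#### 3.2.2 The Planner

Several messages could vanish at once, so we break ties by the classical perturbation associated with Orden [12]. Fix a site $z$ and let $\varepsilon=1/(4N^2)$. Put $p(v)=\varepsilon$ for $v\ne z$, and $p(z)=-(N-1)\varepsilon$. Every non-empty proper subset $U$ of $V$ has

$$p(U)\in\{\pm\varepsilon,\pm2\varepsilon,\dots,\pm(N-1)\varepsilon\}.\tag{3}$$

For a colored tree and a real vector $w$ with $w(V)=0$, the *$w$-flow* on an edge is $w(U)$, where $U$ is the side of its sender.

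**Algorithm 1** Planner with Logarithmic Recourse

```
1: a ← 0; T ← the tree joining every other site, as sender, to z
2: V_0 ← V; V_j ← {z} for j ≥ 1
3: for each move (u,v) do
4:    let w_t = a + p + t(1_u − 1_v), and raise t from 0 to 1
5:    whenever the w_t-flow on an edge falls to zero do
6:       U ← the side of its sender; delete the edge
7:       reconnect by Lemma 7, with the new sender outside U
8:    a ← a + 1_u − 1_v
9:    output the a-flows on T
10: end for
```

**Theorem 8.** *Algorithm 1 outputs basic plans and has recourse at most $8\lfloor\log_{3/2}N\rfloor$. The number of arithmetic operations per move is polynomial in $N$.*

*Proof.* We maintain a balanced hierarchy, together with the property that all $(a+p)$-flows are positive between moves. Both hold initially.

At any time $t$, at most one edge has zero $w_t$-flow. Otherwise, deleting two such edges would leave three components of sum zero. One of them would contain neither $u$ nor $v$, and by (3) its sum would not be an integer. By (3) again, no flow is zero at $t=1$.

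When line 7 is reached, $w_t(U)=0$ and $w_t(U)$ is decreasing. Each side has sum zero, so the reconnection leaves the other flows unchanged and positive. The new edge has flow zero, and that flow is increasing. The process can therefore continue. Such an event requires $t\equiv p(U)\pmod 1$, so there are fewer than $2N$ events per move.

Between moves, each $a$-flow is an integer within $N\varepsilon<1$ of a positive number, and so is non-negative. Senders only send and receivers only receive. The output is thus a basic plan.

During a move, the matrix of $w_t$-flows is continuous and piecewise linear in $t$. Only the entries on the current $u$–$v$ path change, each at rate one. By (2), the total change is at most $8h$. At each end of the move, this matrix is within distance $(N-1)^2\varepsilon<1/4$ of the output. The distance between the two outputs is an integer less than $8h+1/2$, and so is at most $8h$. □

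## 4 Improvements for a Single Move

The proof of Theorem 4 uses a long sequence of moves. For one move, a plan fitted to the instance does exponentially better.

**Theorem 9.**

1. *Any plan can be transformed in polynomial time into a basic plan for the same instance, with no more messages, whose one-move recourse and whose support components' diameters are at most $24\log_2\log_2N+O(1)$.*
2. *For every $N$ there is an instance for which every lean plan has connected support, with diameter and one-move recourse at least $2\log_2\log_2N-O(1)$.*

The first part applies in particular to a plan with the fewest messages. It also preserves any savings found by matching pairs and couplets as in [8].

We use the *tree-depth* $\operatorname{td}(G)$ of [11]. It is zero for the empty graph, the maximum over components for a disconnected graph, and $1+\min_x\operatorname{td}(G-x)$ for a connected graph. It does not increase on taking subgraphs. In this section, edges may temporarily be parallel or carry zero flow. Two collections of flows are *equivalent* if each site sends or receives the same total in both.

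A *ring of length $L$* is a cycle $s_1,d_1,\dots,s_L,d_L$ of alternating sources and destinations, with non-negative integer flows. Its *links* are the edges $d_is_{i+1}$, with indices taken modulo $L$. The length of an arc between two links is its number of edges $s_id_i$. The distance between the links is the length of the shorter arc.

Two links $sd$ and $s'd'$ with equal flow can be *spliced*, by replacing them with links $sd'$ and $s'd$ of that flow. This is the swap used in the double split theorem of [8]. It closes the two arcs into separate rings, and gives an equivalent collection of flows.

**Lemma 10. (Rings)** *A ring of length $L\ge2$ is equivalent to a plan whose support has tree-depth at most $4\log_2\log_2L+O(1)$.*

*Proof.* For $L\le18$ the tree-depth is at most 36. Otherwise put $\ell=\sqrt L$ and $k=\lceil\ell\rceil$.

Choose a link $s^*d^*$ with the largest flow $F$. Move this flow to a parallel edge, the *reserve*, leaving the link with flow zero. We can now lower another link $sd$ by $\theta$, at a cost of $\theta$ to the reserve, by adding $\theta$ on each of $sd^*$ and $s^*d$. Thus two links with flows $f\ge f'$ can be equalized and spliced at cost $f-f'$. Every edge outside the rings meets $s^*$ or $d^*$.

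Divide $[0,F]$ into $k$ intervals of equal length, or use one interval if $F=0$. The *class* of a link is the interval containing its flow, except that $s^*d^*$ has no class. We splice only links of the same class, and the new links keep that class.

*Stage 1.* Splice whenever both resulting rings have length at least $\ell$. There are fewer than $k$ such splices, and each costs at most $F/k$, so the reserve suffices. Afterwards, links of the same class in the same ring are at distance less than $\ell$.

*Stage 2.* Treat each resulting ring $R$ separately. Form a new reserve from its largest link, of flow $F_R$, and remove that link from its class. While the current ring has length at least $3\ell$ and some class occurs twice, choose the two links of that class that are farthest apart. Let their distance be $\delta<\ell$.

Every other link of the class lies on the short arc between them. Indeed, a link on the long arc would be within distance $\delta$ of both, making the ring no longer than $3\delta$. Splice the two links, set aside the short ring, and continue with the long one. That class now occurs only once, and distances between the remaining links have not increased.

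Each class is used at most once. The costs are therefore lengths of disjoint subintervals of $[0,F_R]$, and the new reserve suffices. The last ring has length less than $3\ell$, or has at most one link per class and two without a class. Since $k+2\le3\ell$, all final rings have length at most $3\sqrt L$.

Apply the construction recursively to these rings. Deleting the ends of the first reserve separates the vertex sets of the rings $R$. Deleting two more vertices in each separates the final rings. The resulting bound $\tau(L)$, for rings of length at most $L$, satisfies

$$\tau(L)\le4+\tau(\lfloor3\sqrt L\rfloor).$$

Each step replaces $L/9$ by at most its square root. After $\lceil\log_2\log_2L\rceil$ steps the length is at most 18. □

Small tree-depth does not itself mean small diameter, but it can be converted.

**Lemma 11.** *Let $T$ be a tree of non-negative integer flows from sources to destinations, with $\operatorname{td}(T)\le k$. For any vertex $r$, there is an equivalent such tree on the same vertices in which every vertex is within distance $3k$ of $r$.*

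*Proof.* We use induction on $k$, the case of one vertex being trivial. Choose $x$ with $\operatorname{td}(T-x)\le k-1$.

Suppose that $x$ is more than two steps from $r$. Of the first two vertices on the $r$–$x$ path, let $y$ be the one whose role is opposite to that of $x$. Add the edge $xy$. Raise its flow, alternately lowering and raising the others around the new cycle, until a lowered edge is zero. Delete that edge. The $r$–$x$ path now has at most two edges, and $T-x$ has gained no edge.

In either case, remove $x$ and the edges of the $r$–$x$ path. Each remaining component has tree-depth at most $k-1$, and contains exactly one vertex that is $r$ or a neighbor of $x$. Apply induction to the component, with that vertex as root. Restore $x$ and the removed edges. All the roots are within distance three of $r$, which proves the bound. □

*Proof of Theorem 9.* For the first part, treat the vertex set of each support component as a separate instance. We construct a forest on that set, so the number of messages does not increase.

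Start with the north-west corner plan, which is basic. The neighbors of each site are consecutive, and all but the first and last are leaves. Hence the non-leaves of each component form a path, possibly empty. Set aside one end if this path has an odd number of vertices. Close what remains, if anything, into a ring with a link of flow zero, and apply Lemma 10 if its length exceeds one. Restoring the end vertex and the leaves adds at most two to the tree-depth.

Next remove all cycles, by alternately raising and lowering their flows until an edge vanishes. This only shrinks the support. Apply Lemma 11 to each remaining tree, and discard edges of flow zero. All components now have diameter at most $24\log_2\log_2N+O(1)$. Lemma 10 supplies the vertices to be deleted in Lemma 11, so the construction takes polynomial time.

Consider a move $(u,v)$. If $u$ and $v$ are in one component, adjust each flow on the path between them by one. These flows were positive integers, so none becomes negative.

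Suppose instead that they are in different components. If $u$ is a destination, remove one unit from a message into $u$ and call its sender $u'$. Otherwise put $u'=u$. If $v$ is a source, remove one unit from a message out of $v$ and call its receiver $v'$. Otherwise put $v'=v$. Sending one unit from $u'$ to $v'$ gives a basic plan at distance at most three.

For the second part we may assume that $N$ is large. Let $\varphi=(1+\sqrt5)/2$, let $n$ be the integer nearest to $N/\varphi^2$, and let $m=N-n$. Then $|m-\varphi n|<2$. Take the instance $J(n,m,c)$ with $c=N$. By Proposition 3, the support of any lean plan is a spanning tree $T$ with all flows at least $N$.

Let $U$ contain $i$ sources and $j$ destinations, where $1\le t=i+j\le\sqrt{n/6}$. The product

$$(j-i\varphi)(j+i/\varphi)=j^2-ij-i^2$$

is a non-zero integer, so $|j-i\varphi|\ge1/t$. Also, $a(U)/c$ differs from $N(im-jn)$ by less than $N$. Hence

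$$|a(U)|\ge cN\left(\frac nt-2t-1\right)\ge\frac{cNn}{2t}.$$

The flows at any one site add up to at most $2cNn$. Root $T$ at a vertex that minimizes its height $\rho$. By Proposition 1, for each $t\le\sqrt{n/6}$, a vertex has at most $4t$ children whose subtrees have size at most $t$.

Put $t_k=5^{2^k-1}$, so that $t_0=1$ and $1+4t_k^2\le t_{k+1}$. By induction, a subtree of height at most $k$ has at most $t_k$ vertices, provided $t_k\le\sqrt{n/6}$. The whole tree has $N$ vertices, so $t_\rho>\sqrt{n/6}$. Thus $\rho\ge\log_2\log_2N-O(1)$, and the diameter is at least $2\rho-1$.

Make a move between the ends of a longest path. A lean plan for the new instance either omits an edge of $T$, at a cost of at least $N$, or has support $T$, at a cost equal to the diameter. □

## 5 An Example Application

In the short wave radiation routine described in [8], the work units are the sunlit grid columns. At each time-step, give every processor a target equal to the average load rounded up or down, with the targets summing to the total. Load minus target is then an instance in our sense.

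The passage from an instance $a$ to the next instance $a'$ takes $\frac12\sum_v|a(v)-a'(v)|$ moves. By Theorem 8, the successive plans of Algorithm 1 satisfy

$$\|X-X'\|\le4\lfloor\log_{3/2}N\rfloor\sum_v|a(v)-a'(v)|.$$

The factor does not depend on the resolution of the grid. For the 880 processors mentioned in [8], the guarantee is a change of at most 128 per move, while the north-west corner rule can incur 879.

A basic plan with $n$ sources and $m$ destinations has fewer than $n+m$ messages, and every plan has at least $\max(n,m)$. Algorithm 1 therefore stays within a factor of two of the fewest messages. It does not match up pairs, and the example in Proposition 2 shows that always doing so would rule out bounded recourse.

These are worst-case statements about changes to the plan. We have not measured their effect on the running time of a weather model.

## 6 Conclusions

### 6.1 Our contribution

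For instances with equal supply and capacity, and deterministic online planners with at most $N-1$ messages, the best worst-case recourse lies between $2\log_{12}N$ and $8\log_{3/2}N$. For a single move from a plan of our choosing, the worst case over instances is $\Theta(\log\log N)$. The latter is also the worst-case order of the smallest support diameter among the vertices of a transportation polytope with $N$ sites, where diameter is measured within components.

### 6.2 Open Questions

We have not determined the leading constant in either result. Theorem 4 relies on a bound that holds at every move. Can a planner do better than $\log N$ if its recourse is amortized, or is measured in expectation?

One spare message would let a planner shift flow gradually around a cycle, and so repair its tree before it is forced to. How does the best recourse depend on the number of spare messages?
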